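# A Short Convergence Proof for the Auction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bertsekas's convergence theorem for the auction algorithm with a fixed minimum increment $\epsilon>0$. The theorem asserts finite termination and a sharp error bound for two problems on a finite bipartite graph with real weights: finding an assignment of maximum value, and finding a complete assignment of maximum value when one exists. We obtain all of these assertions from one inequality, which holds as long as some source is unassigned. Applied at each bid it gives termination, and applied at the last moment when a source is unassigned it gives the error bound. The proof refines the familiar summation of profit margins, and makes the usual separate termination argument unnecessary.

# 1 Introduction

The auction algorithm of Bertsekas [Ber79] solves the assignment problem by letting unassigned sources bid for sinks, each bid raising a price by at least $\epsilon>0$. A related auction was studied by Demange, Gale and Sotomayor [DGS86]. The convergence theorem of [Ber79] consists of its Propositions 1 and 2 and the remarks accompanying them. If $N$ is the size of the smaller side of the graph, the algorithm stops with an assignment whose value is within $N\epsilon$ of the optimum. The constant improves to $N-1$ when the sources do not outnumber the sinks. A variant for complete assignments, started from arbitrary prices, stops within $(N-1)\epsilon$ of the optimum provided that a complete assignment exists.

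The simplest proof of this theorem that we know from the literature first checks that every assigned source is within $\epsilon$ of its best profit margin, and then uses three arguments. The first sums these conditions at termination and cancels the prices, giving the bound $N\epsilon$ (see e.g. [Ber92], [Ber98], [Rou14]). It replaces the perturbed linear program used in [Ber79]. The second adjusts the price paid in the last bid, giving $N-1$ in place of $N$. The third proves termination. This is immediate when sources may drop out, and easy when every source is linked to every sink (see e.g. [Pey25]), but for complete assignments in a general graph it is the longest part. In [Ber79] one assumes an infinite run, partitions the nodes according to their limiting behavior, and finds a set of sources with too few neighbors. Alternatively, one bounds the prices along alternating paths, as in the analysis of Khosla and Anand [KA21]. Such paths also underlie the recent analysis in [KNWW26] of the unweighted auction of [ALT21].

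In this paper one summation replaces all three arguments. The idea is to sum while the auction is still running, counting each unassigned source as if it had obtained its favorite option, even when that option is a sink held by someone else. The prices then cancel with a remainder, and the remainder includes the price of the sink about to receive a bid. Thus bids occur only at bounded prices. At the last moment when a source is unassigned, these imagined choices form the final assignment, and the same inequality gives the error bound with its sharp constant. No linear programming duality, limiting partition or alternating path is needed.

Several ingredients are borrowed. The invariants used below, and the observation that the last bid need not cost an $\epsilon$, are from [Ber79]. The null option and the cancellation of prices are standard. Margins are summed before termination in [ALT21], and the closest relatives of our inequality are the estimates in scaling algorithms that bound price changes by comparing a partial assignment with a complete one ([GT89], [OA92], [GK97]). Our contribution is a form of the summation that proves the whole theorem. For the bound $N\epsilon$ taken alone, the textbook summation is already as short as ours. The saving is that the other two arguments become short consequences of it.

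# 2 A Convergence Proof for the Assignment Problem

Let $\mathcal U$ and $\mathcal V$ be finite sets of *sources* and *sinks*, and let $\mathcal L\subseteq\mathcal U\times\mathcal V$ be a nonempty set of *links* with real weights $a_{ij}$. An *assignment* is a set of links no two of which share a node, and its *value* is its total weight. If it contains $(i,j)$, we say that $i$ *holds* $j$ and that both are *assigned*. We write $v_1$ for the largest value of an assignment.

Each sink $j$ has a price $p_j$. The *options* of source $i$ are the sinks linked to it, together with a *null option* $0\notin\mathcal V$, which stands for remaining unassigned and has $a_{i0}=p_0=0$. The *margin* of option $j$ is $a_{ij}-p_j$, and an option of largest margin is called *best*. A source is *operational* if the null option is not among its best options.

A *state* of the algorithm consists of an assignment and a price vector. We may start from any state in which prices are nonnegative, unassigned sinks have price zero, and each assigned source holds a best option. The empty assignment with zero prices is one such state.

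Fix $\epsilon>0$. As long as there is an unassigned operational source, the algorithm picks any such source $i$ and any best option $k$ of $i$, which is necessarily a sink. Let $w$ be the largest margin among the other options of $i$. Source $i$ *bids* for $k$: it takes $k$, displacing the previous holder if there is one, and raises the price of $k$ to any number $\overline p_k$ with

$$p_k+\epsilon\le \overline p_k\le a_{ik}-w+\epsilon. \tag{1}$$

This is rule (6) of [Ber79], where $a_{ik}-p_k-w$ is denoted by $\pi_k$.

**Proposition 1.** Let $K=\min\{|\mathcal U|-1,\ |\mathcal V|\}$. From any initial state as above, and for any choice of bids satisfying (1), the algorithm stops after finitely many steps. The value $v^*$ of the final assignment satisfies

$$v_1-K\epsilon\le v^*\le v_1 .$$

*Proof.* Every state has the following two properties.

(a) *Prices are nonnegative, and unassigned sinks have price zero.* Indeed, prices only rise, and a sink that has been assigned stays assigned.

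(b) *A source that holds a sink has no option whose margin exceeds that of the sink by more than $\epsilon$.* This is true initially, and by (1) it is true just after the source bids. While the source keeps the sink, the price of that sink is fixed and the other prices can only rise.

Fix an optimal assignment, and let $s(i)$ be the option it gives to source $i$. Consider any state with an unassigned source $h$. At most $K$ sources are then assigned. Let each assigned source *point* to the sink it holds, and let each unassigned source point to any one of its best options. Write $f(i)$ for the option to which $i$ points. Several sources may point to the same sink. Summing over all sources, and using (b) for the assigned ones, we get

$$\sum_{i\in\mathcal U}\big(a_{i\,s(i)}-p_{s(i)}\big)\le\sum_{i\in\mathcal U}\big(a_{i\,f(i)}-p_{f(i)}\big)+K\epsilon. \tag{2}$$

Let $P$ be the sum of all prices. By (a), the prices on the left add up to at most $P$, since $s$ uses no sink twice. Those on the right add up to at least $P+p_{f(h)}$, since the assigned sources alone account for $P$. Hence

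$$\boxed{\;v_1+p_{f(h)}\le\sum_{i\in\mathcal U}a_{i\,f(i)}+K\epsilon.\;} \tag{3}$$

*Termination.* Apply (3) just before a bid, with $h$ the bidder and $f(h)$ the sink it bids for. The right side is bounded independently of the state, so no sink receives a bid once its price exceeds a fixed level. Each bid raises a price by at least $\epsilon$, so there are only finitely many bids.

*Error bound.* Apply (3) in the last state that has an unassigned source. If this state is final, let all unassigned sources point to the null option, which is best for them. Otherwise the next bid leaves no source unassigned, so the bidder is the only unassigned source and it displaces nobody. Let it point to the sink it bids for. In both cases $f$ is the final assignment, and (3) gives $v_1\le v^*+K\epsilon$.

If no state has an unassigned source, then no bid is made and each source $i$ holds a best option $f(i)$. Then (2) holds without the term $K\epsilon$, and cancelling prices gives $v_1\le v^*$. In all cases $v^*\le v_1$ by the definition of $v_1$. QED

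With $N=\min\{|\mathcal U|,|\mathcal V|\}$, we have $K=N$ if $|\mathcal U|>|\mathcal V|$ and $K=N-1$ otherwise. If $v_2$ is the largest assignment value below $v_1$, it follows that *the final assignment is optimal whenever $K\epsilon<v_1-v_2$*. For integer weights it suffices that $K\epsilon<1$. We have thus obtained both Proposition 1 of [Ber79] and its refinement (18). Examples 1 and 2 of that paper show that these thresholds are sharp.

The proof also covers steps in which several sources bid on the basis of the same prices, and each sink that receives bids accepts one of them. Property (a) is unaffected, and (b) persists because simultaneous increases of other prices only lower the competing margins. If such a step leaves no source unassigned, then it has displaced nobody and has given each previously unassigned source a best option. So $f$ can again be taken to be the final assignment.

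In this section termination could also be deduced from the fact that a bidder has a positive margin. The argument through (3) does not use that fact, and therefore remains valid when sources are not allowed to drop out.

# 3 The Proof Applied to the Maximal Complete Assignment Problem

An assignment is *complete* if it leaves no node unassigned. In this section *we assume that a complete assignment exists*, so that $|\mathcal U|=|\mathcal V|=N$, and $v_1$ denotes the largest value of a complete assignment.

The algorithm is that of Section 2 with the null option removed. Every source is then operational, and bidding continues until the assignment is complete. If a source has only one link we put $w=-\infty$, so that (1) places no upper limit on its bid. The initial prices $p_j^0$ are arbitrary real numbers. The initial assignment is any assignment, possibly empty, in which each assigned source holds a best option.

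**Proposition 2.** Suppose that a complete assignment exists. From any initial state as just described, and for any choice of bids satisfying (1):

a) The algorithm stops after finitely many steps.

b) The value $v^*$ of the final assignment satisfies $v_1-(N-1)\epsilon\le v^*\le v_1$.

*Proof.* For each sink $j$, subtract $p_j^0$ from its price and from the weights of all its links. This preserves the margins and the permitted price increments, and it changes the values of all complete assignments by the same amount. We may therefore assume that $p^0=0$.

The proof of Proposition 1 now applies word for word, with $s$ an optimal complete assignment and $K=N-1$. That proof used the null option only for sources left unassigned by $s$ or by the final assignment, and here there are none. QED

As before, *the final assignment is optimal whenever $(N-1)\epsilon<v_1-v_2$*, where $v_2$ now refers to complete assignments. This completes the proof of Proposition 2 of [Ber79].

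Unlike the argument by contradiction, inequality (3) also bounds the number $n$ of bids. Let

$$\Delta=\sum_{i\in\mathcal U}\ \max_{\{j\,|\,(i,j)\in\mathcal L\}}\big(a_{ij}-p_j^0\big)+\sum_{j\in\mathcal V}p_j^0-v_1$$

be the duality gap of the initial prices. The subtraction in the preceding proof leaves $\Delta$ unchanged, and afterwards $\Delta=\sum_i\max_j a_{ij}-v_1\ge0$. By (3), a sink about to receive a bid then has price at most $\Delta+(N-1)\epsilon$. Just before its $t$-th bid its price is at least $(t-1)\epsilon$, so $t\le N+\Delta/\epsilon$. The sink that receives the last bid was unassigned until then, and so receives no other. Consequently

$$n\le 1+(N-1)\Big(N+\frac{\Delta}{\epsilon}\Big). \tag{4}$$

The standard price war (cf. [Ber23], Figure 2.4) shows that the coefficient of $\Delta/\epsilon$ in (4) cannot be reduced.

**Example 1.** Link each of $N\ge2$ sources to each of the sinks $1,\dots,N$. Let $a_{ij}=M>0$ for $j<N$, and let $a_{iN}=0$. Start with zero prices and the empty assignment, and let every bid raise a price by exactly $\epsilon$. Here $v_1=(N-1)M$ and $\Delta=M$. Sink $N$ must eventually receive a bid, but it is not a best option until all the other prices have reached $M$. Hence $n\ge1+(N-1)\Delta/\epsilon$, which differs from the bound (4) by only $N(N-1)$.
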